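# Hybrid PRM Sampling with Monotone Goals: The Largest Gain from Adaptive Weights Is Asymptotically K/ln K

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A hybrid sampler for probabilistic roadmap (PRM) planning combines $K$ component samplers, either with fixed weights or with weights that react to the milestones drawn. We determine how much the reaction can be worth when both kinds of sampler are tuned to the environment. We assume that components return independent samples at fixed costs, and that the goal is monotone, meaning that extra milestones never undo it. The largest ratio between the expected cost of the best fixed weights and that of the best adaptive sampler is then $(1+o(1))K/\ln K$ as $K\to\infty$. The upper bound holds for every monotone goal and every choice of costs. The lower bound holds for a single query in the plane, with equal costs and all visible milestones connected, even if the components are Gaussian samplers that differ only in standard deviation. With specially built components, the equal-cost adaptive sampler of Hsu, Sánchez-Ante and Sun attains the bound up to a factor $1-\gamma$, where $\gamma$ is its exploration rate.

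***Index Terms*—** motion planning, probabilistic roadmap planners, hybrid sampling, adaptivity gap.

## I. INTRODUCTION

A PRM planner [2] samples collision-free configurations, called milestones, and joins them into a graph. Its running time depends heavily on the sampling distribution, and specialized samplers [3], [4] succeed in different kinds of narrow passages. It is therefore common to combine several of them.

Hsu, Sánchez-Ante and Sun [1] combined $K$ samplers with a bandit algorithm that rewards milestones which create or merge roadmap components. In their experiments this adaptive sampler, $S_{\rm ada}$, outperformed two fixed-weight hybrids. They closed by asking whether it is competitive against every fixed weighting.

We ask the reverse question. *How competitive are well-chosen fixed weights against adaptive sampling?* Adaptation does two jobs. It learns which components suit the environment, and it responds to the milestones that happen to appear in the current run. Tuning the weights in advance can replace the first job. Our question measures the second.

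Dividing the computation equally among the components loses at most a factor $K$. One might expect this to be tight, since a random milestone can decide which single component is needed next. It is not tight. We obtain the following results for large $K$, with independent samples and fixed costs per call.

- For every monotone goal and every adaptive sampler, some fixed weights are slower by a factor of at most $K/(\ln K-9\ln\ln K)$ (Theorem 1).
- For a planar query with equal costs and all visible milestones connected, every fixed weighting can be slower by a factor $K/(\ln K+3\ln\ln K)$ (Theorem 2). This happens even with $K$ Gaussian samplers (Theorem 3).
- In the same planar setting, with specially built components and fixed $\gamma\in(0,1)$, $S_{\rm ada}$ itself can beat every fixed weighting by $1-\gamma$ times the latter factor (Theorem 4).

The idea behind the upper bound is to give the components *exponentially distributed* budgets. The chance that an adaptive run fits within such budgets is controlled by its total cost, however that cost is divided. A run that does not fit exhausts only one component, and by memorylessness the others are as good as new. We can thus afford nearly $K$ attempts, each of which needs to succeed with probability only slightly above $1/K$.

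Section II reviews related work, and Section III defines the model. Section IV proves the upper bound. Section V constructs matching environments, and Section VI analyzes $S_{\rm ada}$. Section VII lists open questions.

## II. RELATED WORK

Fixed mixtures of samplers were used with the bridge test [4]. The adaptive strategy of [1] builds on the Exp3 bandit algorithm [5], and bandits are still used to select samplers, e.g., in [6]. The guarantee in [1] concerns total reward and assumes that milestones have little effect on later rewards. We study the cost of reaching the goal.

The ratio that we consider is an *adaptivity gap* [7]. Goemans and Vondrák [8] showed that the gap is $\Theta(\log N)$ for covering $N$ elements with random sets that can be drawn repeatedly. Submodular covering with single-use items is treated in [9], [10]. These results rely on diminishing returns, which connectivity lacks: a milestone may be worthless until another one appears. For general monotone goals with repeated sampling, we know of no earlier bound better than $K$.

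The closest lower bounds are those of Hellerstein et al. [11] for evaluating a Boolean formula on $n$ variables, each tested at most once. They obtain nearly linear gaps for $s$–$t$ connectivity. Using the address function, they obtain $\Omega(n/\log n)$ for DNF formulas with unit costs and $\Theta(n)$ with general costs. Their logarithm is the price of reading the address, and it disappears when the address is cheap. Ours survives every choice of costs.

We borrow the device of a random outcome that points to the items needed next from [9], [11]. Sharpening a threshold by composing unreliable parts goes back to Moore and Shannon [12]. Ma and Zhou [13] showed that altered rewards can force Exp3 onto a chosen arm. Section VI uses the same principle, but the rewards must arise from a fixed free space, and the chosen arm changes with the roadmap.

## III. OVERVIEW OF HYBRID SAMPLING

A call to component $S_i$ costs $c_i>0$ and returns a fresh independent milestone with distribution $\mu_i$ on the free space $F$. A *goal* is a measurable property of the finite collection of milestones drawn so far. It is *monotone* if adding milestones preserves it.

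Covering a given fraction of $F$ by visibility sets is a monotone goal. So is connecting a start $s$ to a target $g$, if the planner joins all mutually visible nodes, or all those within a fixed distance. Limiting the number of neighbors, as the implementation in [1] does, can break monotonicity and is outside our model. So are costs that grow with the roadmap. In all our examples, $s$ and $g$ are roadmap nodes from the outset and all mutually visible nodes are joined.

A *hybrid sampler* $S$ selects each component using the past and its own random bits. Let $T(S)$ be its expected cost until the goal holds. A *fixed-weight* sampler selects components independently from one probability vector $p$. Let $T_{\rm opt}$ and $T_{\rm fix}$ be the infima of $T(S)$ over all hybrid samplers and over fixed-weight samplers, respectively. Define

$$G(K)=\sup \frac{T_{\rm fix}}{T_{\rm opt}},$$

where the supremum is over all $K$ components, costs and monotone goals with $0<T_{\rm opt}<\infty$.

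With $p_i\propto1/c_i$, waiting for the next call to $S_i$ costs $Kc_i$ in expectation. This sampler can therefore reproduce any other, one call at a time, and so $G(K)\le K$.

We use $S_{\rm ada}$ in its equal-cost form [1, Sec. IV]. It starts with weights $w_i=1$ and calls $S_i$ with probability

$$p_i=(1-\gamma)\frac{w_i}{\sum_j w_j}+\frac{\gamma}{K}.$$

The new milestone is *rewarded* if it sees no roadmap node or joins at least two connected components. In that case the weight $w_i$ of the sampler called is multiplied by $\exp(\gamma/(Kp_i))$.

Throughout, $\ell=\ln K$ and $K$ is sufficiently large.

## IV. REPLACING ADAPTATION BY FIXED WEIGHTS

Fix a monotone goal and a hybrid sampler $S$, and scale the costs so that $T(S)=1$. Our aim is to show that $T_{\rm fix}$ is at most about $K/\ell$. We first reduce the problem to finding one good batch of milestones. We then construct a random batch and show that it almost always contains a successful run of $S$.

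### A. From batches to weights

For a nonzero vector $y\ge0$, a *$y$-batch* contains independent ${\rm Poisson}(y_i/c_i)$ numbers of milestones from the components $S_i$. Its expected cost is $\sum_i y_i$. Let $P(y)$ be the probability that it meets the goal.

Run the fixed-weight sampler with $p_i\propto y_i/c_i$, and cut its output into blocks of independent ${\rm Poisson}(\sum_i y_i/c_i)$ lengths. The blocks are independent $y$-batches. By monotonicity, the goal holds once a single block meets it. Wald's identity gives $P(y)\,T_{\rm fix}\le\sum_i y_i$. Hence, for any random vector $Y$,

$$\mathbb E[P(Y)]\;T_{\rm fix}\le \mathbb E\sum_i Y_i. \tag{1}$$

### B. Choosing the weights

Let $u_i$ be the expected amount that $S$ spends on $S_i$, so that $\sum_i u_i=1$. Set

$$\lambda=\ell-8\ln\ell,\qquad h=\ell^{-3},\qquad D=K/\ell^{2},\qquad R=\lfloor K/\ell^{6}\rfloor .$$

---

**Algorithm 1** Random fixed weights from the average usage of $S$.

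1. For each $i$, set $b_i=4Ru_i+4h\ell$ and $\nu_i=1/\lambda+Du_i$.
2. Draw independent exponential variables $E_1,\dots,E_K$ of mean 1.
3. Set $Y_i=b_i+\nu_iE_i$, and use the weights $p_i\propto Y_i/c_i$.

---

The expected cost of the $Y$-batch is

$$\mathbb E\sum_iY_i=\frac K\lambda+D+4R+4Kh\ell\le\frac K\lambda+\frac{6K}{\ell^2}. \tag{2}$$

It helps to generate this batch from two infinite tapes per component, all independent.

- The *light tape* of $S_i$ holds independent samples from $\mu_i$. The batch takes its first $M_i$ cells, where $M_i\sim{\rm Poisson}(b_i/c_i)$ is independent of the tapes.
- Each cell of the *heavy tape* independently holds a stop mark with probability $c_i/(\nu_i+c_i)$, and otherwise a sample from $\mu_i$. The batch takes all cells before the first mark.

The number of heavy cells taken equals $j$ with probability $\frac{c_i}{\nu_i+c_i}\big(\frac{\nu_i}{\nu_i+c_i}\big)^j$. This is also the law of a Poisson variable with random mean $\nu_iE_i/c_i$. The tapes therefore produce a $Y$-batch, averaged over $Y$.

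### C. Simulating the adaptive sampler

We run $R$ *trials*. Each trial simulates $S$ from an empty roadmap with fresh random bits, under the following rules.

1. A call to $S_i$ is *light* if the trial's spending on $S_i$, including this call, is at most $h$. Otherwise it is *heavy*.
2. A call reads the next unread cell of the corresponding tape, whether or not that cell belongs to the batch.
3. If the cell is a mark, the trial is *aborted at $i$*.
4. The trial gives up before any call that would take its total cost above $B=1+1/\ell$.

A trial *wins* if its own milestones meet the goal. Since every trial reads fresh cells, the trials are independent and identically distributed.

A trial is equivalent to a run of $S$ with budget $B$ in which each heavy call to $S_i$ is independently fatal with probability $c_i/(\nu_i+c_i)$. By Markov's inequality, $S$ meets the goal within budget $B$ with probability at least $1/(\ell+1)$. Since $\nu_i\ge1/\lambda$, any such run survives with probability

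$$\prod_{\text{heavy calls}}(1+c_i/\nu_i)^{-1}\ \ge\ e^{-\lambda B}\ \ge\ e^{-\lambda-1}.$$

So the winning probability $q$ satisfies

$$q\ge\frac{\ell^8}{eK(\ell+1)},\qquad\text{and hence}\qquad Rq\ge \ell/3. \tag{3}$$

Summing the abort probability over the calls to $S_i$ gives

$$\Pr[\text{a given trial is aborted at } i]\le u_i/\nu_i\le 1/D. \tag{4}$$

### D. The winning trial lies in the batch

We bound the probabilities of three bad events.

*No trial wins.* By (3), this has probability at most $e^{-\ell/3}$.

*The first winner makes a heavy call to a component at which an earlier trial was aborted.* Let $\alpha_i$ be the probability that a trial makes a heavy call to $S_i$, given that it wins. Each such component takes more than $h$ of the trial's budget, so $\sum_i\alpha_i\le B/h$. By independence of the trials, the event has probability at most

$$\sum_i\alpha_i\sum_{j=1}^R q\,\Pr[\text{trials }1,\dots,j-1\text{ do not win, and one is aborted at }i].$$

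The inner sum is the probability that there is a first winner and that some trial before it is aborted at $i$. By (4), this is at most $R/D$. The total is at most $BR/(hD)\le2/\ell$.

*Some light tape is read beyond the batch.* Only components with $c_i\le h$ receive light calls. For such a component, let $L_i$ be the total cost of its light calls. It is a sum of $R$ independent variables in $[0,h]$, each of mean at most $u_i$, and it is independent of $M_i$. On $[0,1]$ we have $e^x\le1+2x$ and $1-e^{-x}\ge x/2$. Thus

$$\Pr[L_i>c_iM_i]\le\mathbb E\,e^{L_i/h}\;\mathbb E\,e^{-c_iM_i/h}\le\exp\Big(\frac{2Ru_i}{h}-\frac{b_i}{2h}\Big)=K^{-2}.$$

The third event therefore has probability at most $1/K$.

Suppose that none of the three events occurs. The light cells of the first winner belong to the batch. On each heavy tape that it uses, neither it nor an earlier trial has read a mark, so its heavy cells belong to the batch too. By monotonicity, the batch meets the goal. Hence $\mathbb E[P(Y)]\ge1-3/\ell$, and (1) and (2) give

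$$T_{\rm fix}\le\frac{K/\lambda+6K/\ell^2}{1-3/\ell}\le\frac{K}{\lambda-O(1)},$$

with an absolute constant in the $O(1)$. We have proved the following.

**Theorem 1:** *For all sufficiently large $K$, any $K$ components with any positive costs, any monotone goal, and any hybrid sampler $S$,*

$$T_{\rm fix}\le\frac{K}{\ln K-9\ln\ln K}\;T(S).$$

The weights in Algorithm 1 depend on $S$ only through its average usage $u$. That information directs only an $O(1/\ell)$ fraction of the expected budget. The rest is allocated at random.

## V. ENVIRONMENTS THAT REQUIRE ADAPTATION

We now show that Theorem 1 is asymptotically tight. In our environments, a random milestone opens one of many routes, and completing that route requires prescribed amounts of work from about $\ln K$ components. All costs are equal from here on.

### A. Pocket environments

Take a finite graph $\Gamma$ with nonadjacent vertices $s$ and $g$. Draw it in the plane with straight edges and no three vertices collinear. Edges may cross. Let $F$ be the open $\delta$-neighborhood of the drawing in the maximum norm. The *pocket* of a vertex is the $\delta$-square around it.

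For small $\delta$, points in distinct pockets see each other exactly when the two vertices are adjacent. Indeed, for an edge, the convex hull of the two pockets lies in $F$. For a nonedge, the segment between the vertices contains a point off the drawing, and it suffices to take $2\delta$ below that point's distance from the drawing.

Give each vertex $v\ne s,g$ *rates* $\rho_i(v)\ge0$, and choose a large integer $n$. Component $S_i$ returns a uniform point of pocket $v$ with probability $\rho_i(v)/n$. With the remaining probability it returns a uniform point of pocket $s$. We measure cost as *time*, with $n$ calls per unit.

A pocket is *occupied* if it contains a roadmap node. The query is solved exactly when the occupied pockets contain an $s$–$g$ path of $\Gamma$.

### B. Routes, entrances and gates

Set $k=K-1$, $d=\lceil\ell+2\ln\ell\rceil$ and $Q=d^2+d$. Let $\mathcal A$ be the set of vectors $a\in\mathbb Z_{\ge0}^k$ with exactly $d$ nonzero entries and sum at most $Q$. Then $|\mathcal A|=\binom kd\binom Qd$.

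No single allocation of moderate size dominates many of these vectors. Let $y\in\mathbb R^k_{\ge0}$ have sum at most $kd$. By Maclaurin's inequality, the number of $a\in\mathcal A$ with $a\le y$ is at most

$$\sum_{|I|=d}\ \prod_{i\in I}y_i\le\binom kd d^d.$$

Since $\binom Qd\ge d^{2d}/d!$, we obtain

$$\frac{|\{a\in\mathcal A:a\le y\}|}{|\mathcal A|}\le\frac{d!}{d^d}\le e\sqrt d\,e^{-d}. \tag{5}$$

The graph $\Gamma$ consists of internally disjoint $s$–$g$ paths, one *route* for each $a\in\mathcal A$. Route $a$ contains the following pockets.

- It begins with an *entrance*, whose rate is $1/(d|\mathcal A|)$ under $S_K$.
- For each $i$ with $a_i>0$, it continues with a *gate* $(a,i)$. This is a sequence of $m$ pockets, each with rate $(\ln m)/a_i$ under $S_i$.

All other rates are zero.

Let $X_{a,i}$ be the time for which $S_i$ must be run to occupy all of gate $(a,i)$. Then $nX_{a,i}$ is a sum of independent geometric variables with parameters $j(\ln m)/(a_in)$, for $j=1,\dots,m$. With $H_m=\sum_{j\le m}1/j$,

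$$\mathbb E X_{a,i}=a_i\frac{H_m}{\ln m},\qquad {\rm Var}\,X_{a,i}\le\frac{2a_i^2}{\ln^2m}. \tag{6}$$

We take $m$ large enough for two conditions to hold. First, $QH_m/\ln m\le Q+1$. Second, with probability at least $1-1/d$, every gate has $X_{a,i}\ge(1-1/d)a_i$. By (6) and Chebyshev's inequality, this choice of $m$ does not depend on $n$.

### C. Comparing the samplers

The adaptive rule runs $S_K$ until it hits an entrance, and then fills the gates of that route one by one. Its expected time is at most

$$d+Q+1=(d+1)^2. \tag{7}$$

Now fix any sequence of components in advance, and run it for time $k(d-1)$. Let $y_i$ be the time given to $S_i$, for $i\le k$. Outside an event of probability $1/d$, route $a$ can be complete only if $a\le yd/(d-1)$. The vector $yd/(d-1)$ has sum at most $kd$, so (5) applies. The route's entrance must also be occupied, which has probability at most $k/|\mathcal A|$. Thus

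$$\Pr[\text{solved by time }k(d-1)]\le\frac1d+k\,e\sqrt d\,e^{-d}\le\frac2d. \tag{8}$$

By conditioning on the sequence of components, (8) also holds for every fixed-weight sampler. Hence $T_{\rm fix}\ge(1-2/d)\,k(d-1)$. Dividing by (7) gives $T_{\rm fix}/T_{\rm opt}\ge K/(d+O(1))$, and we have the following result.

**Theorem 2:** *For all sufficiently large $K$, there are a planar polygonal free space, a query, and $K$ equal-cost components such that, when all visible nodes are joined,*

$$\frac{T_{\rm fix}}{T_{\rm opt}}\ge\frac K{\ln K+3\ln\ln K}.$$

*Together with Theorem 1, this gives $G(K)=(1+o(1))K/\ln K$.*

The lower bound also applies to weights that vary with time on a preset schedule. What the adaptive sampler exploits is the identity of the entrance that it hit.

### D. Gaussian components

The components above were designed for the environment. We next obtain the same gap with Gaussian samplers [3], by building a free space in which they imitate those components.

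The Gaussian sampler with standard deviation $\sigma_j$ has density $\varphi_j/Z_j$ on $F$. Here $\varphi_j(x)=\Pr[x+\sigma_j\xi\notin F]$, the vector $\xi$ is standard normal in the plane, and $Z_j=\int_F\varphi_j$. If $F$ contains the open disc of radius $t$ around $x$, then

$$\varphi_j(x)\le \exp(-t^2/2\sigma_j^2). \tag{9}$$

Fix the instance of Section V-B. Each pocket $v\ne s,g$ has a positive rate $\rho(v)$ under exactly one component, its *owner* $i(v)$. We choose, in this order, a small $\theta$, a large $L$, a large $A$, and a large $n$. Constants $c,C>0$ depend only on the fixed instance. Put $\sigma_j=\theta^{K-j}$ for $j=0,\dots,K$, and use $\sigma_1,\dots,\sigma_K$ for the components.

*The free space.* Replace each route by a staircase of rectangular corridors of length $L$, running alternately right and up. The first corridor has width 1. It is followed by one corridor of width $\sigma_{i(v)}$ for each pocket $v$ on the route, in order.

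Consecutive corridors are separated by a wall of thickness $\sigma_0$, pierced by a tunnel. The tunnel into corridor $v$ has width $\delta_v=\omega_v/n$, with $\omega_v$ chosen below. It continues the axis of the previous corridor and enters the side of corridor $v$ at distance 1 from its near end.

Place the staircases far apart. Join their near ends to a connected polygonal region containing $s$, and their far ends to another containing $g$. Leave an obstacle strip of width 1 along one side of every corridor. Then $\varphi_j\ge c$ throughout each corridor of width at most $\sigma_j$.

Finally, for each $j\ge1$, add isolated free squares of side $\sigma_j$, at distance at least 2 from everything else. Give them total area between $A\sqrt{\sigma_j}$ and $2A\sqrt{\sigma_j}$. By (9), the mean of $\varphi_i$ over such a square is at most $C\min(1,\sigma_i/\sigma_j)$. It is at least $c$ when $i=j$. Once $A\sqrt{\sigma_1}$ exceeds the area of the rest of $F$,

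$$cA\sqrt{\sigma_i}\le Z_i\le CA\sqrt{\sigma_i}\qquad\text{for all }i. \tag{10}$$

*The pockets.* Let $P_v$ be the set of points of corridor $v$ that lie on a line traversing its tunnel. Write $i=i(v)$, let $x_1$ be the depth into the corridor, and let $x_2$ be the offset from the tunnel's axis. Then $P_v$ is the trapezoid

$$0<x_1<\sigma_i,\qquad |x_2|<\delta_v(1/2+x_1/\sigma_0).$$

Let $P_v^+$ be $P_v$ together with the tunnel.

A roadmap path from $s$ to $g$ traverses every tunnel of some staircase, and it has a vertex in each corresponding $P_v^+$. Indeed, if it has no vertex in the tunnel, then one edge traverses the tunnel. That edge must end before the opposite wall, and hence in $P_v$.

As $n\to\infty$, $\varphi_i$ and $Z_i$ converge to their values with the tunnels closed. So $n\mu_i(P_v)$ converges to a positive multiple of $\omega_v$. Choose $\omega_v$ to make this limit $\rho(v)$.

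The greatest width of $P_v$ is at most twice its mean width. By (9), the mean of $\varphi_j$ over $P_v$ is therefore at most $C\min(1,\sigma_j/\sigma_i)$. The tunnel has at most $\sigma_0/\sigma_i$ times the area of $P_v$. Using (10) and $\varphi_i\ge c$ on $P_v$, we obtain for $j\ne i$

$$\frac{\mu_j(P_v^+)}{\mu_i(P_v)}\le C\sqrt{\frac{\sigma_i}{\sigma_j}}\,\min\Big(1,\frac{\sigma_j}{\sigma_i}\Big)\le C\sqrt\theta .$$

Similarly, $\mu_i(P_v^+\setminus P_v)\le C\theta\,\mu_i(P_v)$.

Thus a call can be coupled with a call in the pocket environment so that, except with probability $(C\sqrt\theta+o(1))/n$, either the first hits $P_v$ and the second hits pocket $v$, or the first misses every $P_v^+$ and the second hits pocket $s$. Choose $\theta$ so that, for large $n$, the coupling fails before time $Kd$ with probability at most $1/K$. Then (8) holds for the Gaussian samplers with $3/d$ in place of $2/d$. Hence $T_{\rm fix}\ge(1-3/d)\,k(d-1)$.

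*The adaptive sampler.* An *attempt* first draws $n$ preliminary milestones from $S_K$. It then follows the rule of Section V-C for time at most $K$, treating the sets $P_v$ as pockets. By (7) and the coupling, its expected time is at most $(d+1)^2+2$. It hits every $P_v$ of some route with probability $1-O(d^2/K)$.

We check that these hits yield a path. With probability tending to 1 as $n\to\infty$, the preliminary milestones connect $s$ to every first corridor and $g$ to every last corridor. This is because it suffices to hit each disc in a fixed finite family. Corridors are convex, so it remains to show that the first hit $x\in P_v$ by the owner sees a preliminary milestone in the previous corridor.

The slopes of the lines through $x$ that traverse the tunnel form an interval of length $\delta_v\psi$. For fixed $\theta$, the factor $\psi$ is a positive function of $(x_1,x_2/\delta_v)$ alone. For large $n$, these lines sweep an area of at least $\delta_v\psi L^2/2$ in the previous corridor. The expected number of preliminary milestones there is at least $c\,\omega_v\psi L^2/Z_K$.

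Since $\varphi_i\le1$, the choice of $\omega_v$ gives $\omega_v\ge cZ_i/(\sigma_i+\sigma_i^2/\sigma_0)$. By (10), the expected number is thus at least $c'\psi L^2$, where $c'>0$ does not depend on $L$, $A$ or $n$. So $x$ sees no preliminary milestone there with probability at most $e^{-c'\psi L^2}$. The density of $x$ is at most $C$ times the uniform density on $P_v$. By dominated convergence, a large $L$ makes the sum of these failure probabilities over all $v$ smaller than $1/K$.

An attempt therefore succeeds with probability $1-O(d^2/K)$. Repeating independent attempts gives $T_{\rm opt}\le d^2+O(d)$, and again $T_{\rm fix}/T_{\rm opt}\ge K/(d+O(1))$.

**Theorem 3:** *For all sufficiently large $K$, the lower bound of Theorem 2 holds in some bounded planar polygonal free space, not necessarily connected, with $K$ equal-cost Gaussian samplers that differ only in standard deviation.*

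## VI. ANALYSIS OF THE BANDIT-BASED SAMPLER

The adaptive rule of Section V knows the environment, whereas $S_{\rm ada}$ sees only rewards. We show that $S_{\rm ada}$ can nevertheless achieve nearly the same gain. Our plan is to add pockets that are irrelevant to the query but steer the weights, and then to choose the rule that they enforce. Fix $\gamma\in(0,1)$.

### A. Steering the weights

Consider a pocket environment in which $\Gamma$ connects $s$ to $g$ and every vertex other than $s,g$ has some positive rate. Let $U$ be the set of neighbors of $s$, and let $O\subseteq U$ denote those currently occupied. Take any map $\pi$ from subsets of $U$ to $\{1,\dots,K\}$. Let $S_\pi$ call $S_{\pi(O)}$ with probability $1-\gamma$, and a uniformly random component otherwise. Given $\eta>0$, we will make $T(S_{\rm ada})$ and $T(S_\pi)$ differ by at most $\eta$.

Both samplers call every component with probability at least $\gamma/K$ at each step. Their solution times thus have exponential tails, uniformly in $n$ and in any pockets that we add. Fix an integer $t^*$ such that the expected time spent beyond $t^*$ is at most $\eta/4$ for each. Let $\varepsilon\in(0,1)$ be small, put $\Lambda=2t^*/\varepsilon$, and define

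$$f_i(O)=\Lambda^{|O|}\,\mathbf 1[\pi(O)=i].$$

By Möbius inversion, $f_i(O)=\sum_{J\subseteq U\setminus O}\beta_{i,J}$ for some real coefficients $\beta_{i,J}$. Let $\beta=\max|\beta_{i,J}|$.

For each $J\subseteq U$, add $n^2$ *decoy* pockets adjacent exactly to the vertices of $J$. Let $S_i$ hit each of them with probability $\kappa(\beta_{i,J}+\beta)/n^2$, taken from the probability of pocket $s$. Here $\kappa>0$ is independent of $n$ and small enough that all decoys together have probability at most $1/2$. Every neighbor of a decoy is adjacent to $s$. So decoys never help to solve the query, and $T_{\rm fix}$ is unchanged.

All occupied pockets of $U$ lie in the connected component of $s$. A milestone in an unoccupied decoy for $J$ is therefore rewarded exactly when $J\cap O=\emptyset$. A milestone in pocket $s$ is never rewarded. During the first $t^*n$ steps, all other outcomes have total probability $O(1/n)$ per call. Hence a call to $S_i$ is rewarded with probability

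$$\kappa f_i(O)+\kappa\beta\,2^{|U\setminus O|}+O(1/n). \tag{11}$$

The middle term does not depend on $i$.

Put $W_i=(K/\gamma)\ln w_i$. Its increments lie in $[0,K/\gamma]$, and their conditional mean is (11). Let $O_t$ be the value of $O$ at step $t$. By Azuma's inequality and a union bound, with probability $1-o(1)$,

$$W_i(t)-W_j(t)\ge\kappa\sum_{t'<t}\big(f_i(O_{t'})-f_j(O_{t'})\big)-n^{2/3} \tag{12}$$

for all $i,j$ and all $t\le t^*n$.

Call a step *settled* if $O$ has had its current value for at least $\varepsilon n$ previous steps. Since $O$ only grows, at most $(|U|+1)(\varepsilon n+1)$ steps are unsettled. At a settled step, take $i=\pi(O)$ and $j\ne i$. Every earlier state is either $O$ or a proper subset of it. The sum in (12) is therefore at least

$$\varepsilon n\Lambda^{|O|}-t^*n\Lambda^{|O|-1}\ge\varepsilon n/2.$$

So whenever (12) holds, the probability vector of $S_{\rm ada}$ at settled steps is within $e^{-\Omega(n)}$ of that of $S_\pi$.

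Let $\rho^*=\max_i\sum_v\rho_i(v)$, summed over the original pockets other than $s,g$. Couple the hits of the two samplers on these pockets step by step. While the hits agree, a step causes a disagreement with probability at most $\rho^*/n$ times the total variation distance between the two probability vectors. A disagreement before time $t^*$ thus has probability at most $\rho^*(|U|+1)\varepsilon+o(1)$. Taking $\varepsilon$ small and then $n$ large proves the following.

**Lemma 1:** *In a pocket environment as above, for every $\pi$, every $\eta>0$ and all sufficiently large $n$, decoys can be added so that $T_{\rm fix}$ is unchanged and $|T(S_{\rm ada})-T(S_\pi)|\le\eta$.*

### B. Following a route

The map $\pi$ can depend only on neighbors of $s$, so it cannot inspect the gates of Section V-B. For each gate $(a,i)$, we therefore add a *meter*. This is a set of $m$ pockets adjacent only to $s$, each with rate $(\ln m)/((1+1/d)a_i)$ under $S_i$. Meters do not affect (8). By (6) and its analogue for meters, every gate fills before its meter with probability tending to 1 as $m\to\infty$.

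Order $\mathcal A$ arbitrarily. If no entrance is occupied, let $\pi(O)=K$. Otherwise *select* the first route $a$ whose entrance is occupied, and let $\pi(O)$ be the least $i$ whose meter $(a,i)$ is not full. If all its meters are full, let $\pi(O)=K$.

Run $S_\pi$, and let $\tau$ be the first time at which all meters of the selected route are full. It has finite mean. The wait for the first entrance has mean at most $d/(1-\gamma)$. Given the history up to the occupation of an entrance, the expected time spent before $\tau$ with that route selected is at most

$$V=\frac{(1+1/d)(Q+1)}{1-\gamma}.$$

Between the first entrance and $\tau$, component $S_K$ is called with probability only $\gamma/K$ per step. The expected number of further entrances hit is thus at most $\mathbb E\tau/(Kd)$. It follows that

$$\mathbb E\tau\le\frac d{1-\gamma}+V\Big(1+\frac{\mathbb E\tau}{Kd}\Big).$$

For $K$ large in terms of $\gamma$, this gives $\mathbb E\tau\le(d^2+O(d))/(1-\gamma)$.

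If every gate fills before its meter, the query is solved by time $\tau$. It remains to bound the contribution of the opposite event. Every component is called with probability at least $\gamma/K$. The calculation behind (6) then shows that the time to complete one fixed route has a second moment bounded uniformly in $m$ and $n$. By Cauchy–Schwarz, the contribution tends to 0 as $m\to\infty$.

Take $m$ large and apply Lemma 1 with $\eta=1$. We obtain $T(S_{\rm ada})\le(d^2+O(d))/(1-\gamma)$. Comparing with (8) gives our last result.

**Theorem 4:** *Fix $\gamma\in(0,1)$. For all sufficiently large $K$, there are a planar pocket environment, a query, and $K$ equal-cost components such that, when all visible nodes are joined,*

$$\frac{T_{\rm fix}}{T(S_{\rm ada})}\ge(1-\gamma)\,\frac K{\ln K+3\ln\ln K}.$$

Steering can also do harm. Take the path $s,v,g$, let only $S_1$ hit $v$, with rate 1, and let $\pi\equiv2$. Then $T_{\rm fix}=1$, while Lemma 1 makes $T(S_{\rm ada})$ arbitrarily close to $K/\gamma$. This is consistent with the reward guarantee in [1], because the rewards here come almost entirely from milestones irrelevant to the query.

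## VII. CONCLUSION AND FUTURE WORK

For independent samples, fixed costs and monotone goals, the largest advantage of adaptive over fixed-weight hybrid sampling is $(1+o(1))K/\ln K$. Exponentially distributed weights give the upper bound. The lower bound occurs with Gaussian samplers in the plane, and with other components $S_{\rm ada}$ attains it up to the factor $1-\gamma$.

These are worst-case, asymptotic statements. At the values of $K$ used in experiments, our analysis does not improve on the elementary bound $K$. The hard environments also have very many passages, and Theorems 3 and 4 use different ones. It would be useful to bound the gap in terms of the number of passages, to determine it when the weights may be revised a limited number of times, and to treat planners that connect only a bounded number of neighbors.
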